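# WHEN IS A VARIABLE KERNEL ESTIMATE $L_1$ CONSISTENT FOR EVERY KERNEL?

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$, and put

$$f_n(x)=(1/n)\sum_{i=1}^n H_{ni}^{-d}K((x-X_i)/H_{ni}),$$

where the $H_{ni}$ are arbitrary positive random variables. We show that $\int|f_n-f|\to0$ for every integrable $K$ of integral one if and only if most $H_{ni}$ are small, most $nH_{ni}^d$ are large, and a sign statistic comparing the smoothing parameters of neighboring observations tends to 0. This holds for each $f$, and for each of weak, strong and exponential convergence. We deduce that the estimate of Breiman, Meisel and Purcell, with any given nonnegative kernel and nonrandom parameters $\alpha_n,k_n$, is consistent for all $f$ if and only if $\alpha_n^dk_n\to\infty$, $\alpha_n^dk_n/n\to0$ and $\limsup k_n/n<1$.

*AMS subject classifications.* Primary 62G07; secondary 60F15, 42B25.

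*Key words and phrases.* Density estimation, consistency, variable kernel estimate, nearest neighbor, square function.

## 1. Introduction

A kernel estimate can be adapted to the local behavior of a density by giving each observation its own smoothing parameter. Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $R^d$. A *kernel* is an integrable real function $K$ with $\int K=1$, and $K_h(x)=h^{-d}K(x/h)$. We study

$$f_n(x)=(1/n)\sum_{i=1}^nK_{H_{ni}}(x-X_i),\tag{1}$$

where the $H_{ni}$ are positive random variables that may depend on the sample in any way.

When all $H_{ni}$ equal a number $h_n$ and $K$ is a density, weak, strong and complete $L_1$ consistency are each equivalent to $h_n\to0$, $nh_n^d\to\infty$ (Devroye, 1983). A common data-dependent parameter is treated by Devroye and Penrod (1984). For (1), the closest result known to us is Theorem 1 of Devroye (1985). It gives weak $L_1$ consistency for all $f$ when $K$ is a density that decreases along rays, the $H_{ni}$ obey a symmetry condition, and $H_{ni}$ is asymptotic to $h_n(X_i)$ for nonrandom, slowly changing functions $h_n$. Later work on location-dependent smoothing has dealt mainly with uniform convergence for continuous or smooth $f$ (Devroye and Penrod, 1986; Nolan and Marron, 1989; Giné and Sang, 2010), with bias (Terrell and Scott, 1992), and with the limits of tuning (Devroye and Lugosi, 2000).

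Our aim is to replace the sufficient conditions of Devroye (1985) by a necessary and sufficient one, with no prior assumption on the $H_{ni}$. It involves two statistics, neither of which refers to $f$ or $K$. With $G$ the standard normal density on $R^d$ and $\operatorname{sgn}0=0$, they are

$$\Gamma_n=\frac1n\sum_{i=1}^n\min\Big(1,\;H_{ni}+\frac1{nH_{ni}^d}\Big),\tag{2}$$

$$\Delta_n=\frac1n\sum_{i=1}^n\frac{\sum_{j=1}^n\operatorname{sgn}(H_{ni}-H_{nj})\,G((X_i-X_j)/H_{ni})}{\sum_{j=1}^nG((X_i-X_j)/H_{ni})}.\tag{3}$$

We say that $\xi_n\to0$ *exponentially* if for each $\varepsilon>0$ there is $\delta>0$ with $P(|\xi_n|>\varepsilon)\le e^{-\delta n}$ for all large $n$.

**THEOREM 1.** *Let the density $f$ and the $H_{ni}$ be arbitrary. Fix one mode of convergence: in probability, almost sure, or exponential. In that mode the following are equivalent.*

(A) *$\int|f_n-f|\to0$ for every kernel $K$.*

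(B) *$\int|f_n-f|\to0$ for each of the normal kernels $K=G_c$, $c>0$.*

(C) *$\Gamma_n\to0$ and $\Delta_n\to0$.*

**REMARK.** Pick an index $I$ uniformly at random. Then pick a neighbor $J$, giving $j$ a probability proportional to $G((X_I-X_j)/H_{nI})$. The proof shows that, for convergence in probability, (C) amounts to $H_{nI}\to0$ and $nH_{nI}^d\to\infty$ in probability, together with

$$P(H_{nJ}<H_{nI})-P(H_{nJ}>H_{nI})\to0.$$

Thus a typical observation must see as many larger parameters as smaller ones in its own window. Since $\int|f_n-f|\le1+\int|K|$, convergence of the error in probability and in the mean are the same.

**COROLLARY.** *Suppose that $\Gamma_n\to0$ in probability and that $\log(H_{nI}/H_{nJ})$ converges in law to a symmetric distribution on the real line. Then $E\int|f_n-f|\to0$ for every kernel. This applies in particular when $\Gamma_n\to0$ and $H_{nJ}/H_{nI}\to1$ in probability.*

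**EXAMPLE 1** (Slowly changing parameters). Let $h_n$ be nonrandom positive functions such that, for almost all $x$ with $f(x)>0$,

$$h_n(x)\to0,\qquad nh_n^d(x)\to\infty,\qquad\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{|y-x|\le\varepsilon}\Big|\frac{h_n(y)}{h_n(x)}-1\Big|=0.\tag{4}$$

If $H_{nI}/h_n(X_I)\to1$ in probability, then $E\int|f_n-f|\to0$ for every kernel (see Section 3).

This contains Theorem 1 of Devroye (1985). There, (4) is imposed in a stronger form on a dense class of densities, and a set that is null for a dense class is null for every $f$. The remaining conditions there on the $H_{ni}$ give $H_{nI}/h_n(X_I)\to1$. In that paper's application to nearest neighbors, $h_n$ varies with $f$; this application is covered by Theorem 3 below.

**EXAMPLE 2** (Pilot estimates). Let $H_{ni}=a_nW_{ni}$, where $a_n$ may be random, and suppose that $W_{nI}-v(X_I)\to0$ in probability for some Borel function $v:R^d\to(0,\infty)$. Then (A) holds in probability if and only if $a_n\to0$ and $na_n^d\to\infty$ in probability (see Section 3).

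This covers the square root law of Abramson (1982), without clipping and for all $f$. Take $W_{ni}=\tilde f_n(X_i)^{-1/2}$, where $\tilde f_n$ is the normal kernel estimate with a nonrandom parameter $b_n\to0$, $nb_n^d\to\infty$.

**EXAMPLE 3** (The role of $\Delta_n$). Let $f$ be uniform on $[0,1]$, and let $a_n\to0$, $na_n\to\infty$. Put $H_{ni}=a_n$ if $\lfloor X_i/a_n\rfloor$ is even, and $H_{ni}=2a_n$ otherwise. Then $\Gamma_n\to0$. However, the law of large numbers and the Fourier series of the square wave give

$$\Delta_n\to\frac2{\pi^2}\sum_{k\text{ odd}}k^{-2}\big(e^{-\pi^2k^2/2}-e^{-2\pi^2k^2}\big)>0$$

in probability. So the estimate is inconsistent for some normal kernel.

For the uniform kernel on $[-1,1]$, on the other hand, every window covers a whole number of periods. Hence $f_n\to1$ in probability on $(0,1)$, and the estimate is consistent. Thus (C) is not necessary for consistency with one particular kernel, a property that Theorem 1 does not characterize.

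For the estimate of Breiman, Meisel and Purcell (1977) we can also settle the case of a single nonnegative kernel. Here $H_{ni}$ is $\alpha$ times the distance from $X_i$ to its $k$th nearest neighbor among the other observations. Write $e_n(\alpha,k)$ for the $L_1$ error.

**THEOREM 2.** *For every density $f$, kernel $K$, $\varepsilon>0$ and $\rho<1$, there is $\delta>0$ such that, for all large $n$,*

$$P\big(\sup e_n(\alpha,k)>\varepsilon\big)\le e^{-\delta n}.$$

*The supremum is over all $\alpha>0$ and all integers $1\le k\le\rho n$ with $1/\delta\le\alpha^dk\le\delta n$.*

Within this range, therefore, $\alpha$ and $k$ may be chosen from the data by any rule.

**THEOREM 3.** *Let $K$ be a density, and let $\alpha_n>0$ and $1\le k_n\le n-1$ be nonrandom. Then $e_n(\alpha_n,k_n)\to0$ in probability for all $f$ if and only if*

$$\alpha_n^dk_n\to\infty,\qquad\alpha_n^dk_n/n\to0,\qquad\limsup k_n/n<1.\tag{5}$$

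*In that case the convergence is exponential, and hence almost sure, for all $f$.*

Theorem 3 of Devroye (1985) gives sufficiency for weak convergence when $\alpha_n$ is constant and $K$ decreases along rays. Condition (5) also admits $k_n=1$, and $k_n$ proportional to $n$. We obtain no rates of convergence.

The main step in the proof of Theorem 1 identifies $\Delta_n$, up to a vanishing error, with a square function of Littlewood–Paley type. The criterion was suggested by the pseudo-stopping times of Nikeghbali and Yor (2005), with $\log(1/H_{nI})$ playing the part of a random time, although none of their results is used. Our couplings are in the spirit of the embedding in Devroye (1985).

## 2. Proof of Theorem 1

We write $H_i$ for $H_{ni}$ and call the $X_i$ and $H_i$ the *data*. Let $\mu$ be the law with density $f$, $\mu_n$ the empirical measure, $S(x,t)$ the closed ball with center $x$ and radius $t$, and $v_d$ the volume of $S(0,1)$. Constants $C$ may change from line to line.

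It is convenient to drop independence. We let $n$ run through any infinite set of integers and allow the data any law for each $n$, even a degenerate one, subject only to

$$\lim_{L\to\infty}\limsup_nE\tau_n(L)=0,\qquad\tau_n(L)=\|G_{(L/n)^{1/d}}*\mu_n-f\|_1,\tag{6}$$

where $L$ is an integer.

**LEMMA 1.** *It suffices to show that, under (6), statements* (A), (B) *and* (C) *are equivalent for convergence in probability.*

**PROOF OF LEMMA 1.** For i.i.d. samples, $E\tau_n(L_n)\to0$ whenever $L_n\to\infty$ and $L_n/n\to0$ (Devroye, 1983). A diagonal argument gives (6), which settles the first mode.

McDiarmid (1989) showed that if a function $\tau$ of $n$ independent variables changes by at most $b/n$ when one of them is changed, then

$$P(\tau>E\tau+\varepsilon)\le\exp(-2n\varepsilon^2/b^2).\tag{7}$$

As in Devroye (1991), this applies to $\tau_n(L)$ with $b=2$. By the Borel–Cantelli lemma, almost every realization of the data, viewed as a sequence of degenerate laws, satisfies (6). The error is 1-Lipschitz in $K\in L_1$, so countably many kernels suffice in (A) and (B). This settles the almost sure mode.

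Finally, $\xi_n\to0$ exponentially if and only if $\xi_n\to0$ in probability under $P(\cdot\mid A_n)$, along every subsequence and for all events $A_n$ with $\log P(A_n)=o(n)$. For the "if" part, take $A_n=\{|\xi_n|>\varepsilon\}$. By (7), all such conditional laws satisfy (6). This settles the exponential mode. ∎

For the rest of this section, (6) is assumed and convergence of random quantities is in probability.

**LEMMA 2.** (B) *implies $\Gamma_n\to0$.*

**PROOF OF LEMMA 2.** With kernel $G_c$, the mass that $f_n$ gives to $S(0,R)$ is at most $P(H_I\le\eta\mid\text{data})+CR^d(c\eta)^{-d}$. Let $n$, then $c$, then $R$ tend to infinity. We get $P(H_I\le\eta)\to1$ for every $\eta>0$.

Next fix $b>0$, and let $A$ be the union of the balls $S(X_i,\sqrt c\,H_i)$ for which $nH_i^d\le b$. Its volume is at most $v_dc^{d/2}b$, and

$$P(nH_I^d\le b\mid\text{data})\int_{|z|\le c^{-1/2}}G\;\le\;\int_Af_n\;\le\;\mu(A)+\|f_n-f\|_1.$$

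Let $n\to\infty$ and then $c\downarrow0$. By the absolute continuity of $\mu$, $P(nH_I^d\le b)\to0$. ∎

We may now assume that $\Gamma_n\to0$. For nonrandom $r=r_n>0$, put

$$p=G_r*\mu_n,\qquad q_i(x)=\frac{G_r(x-X_i)}{np(x)},$$

so that $\sum_iq_i=1$. Call $r$ *admissible* if $r/H_I\to0$ and $E\|p-f\|_1\to0$. By (6), $r=(L_n/n)^{1/d}$ is admissible when $L_n\to\infty$ slowly enough. Fix an admissible $r$, and note that $r\to0$.

*An idealized pair.* Let $Z,Z'$ be independent standard normal vectors, and set $X'=X_I+rZ'$. Given the data, $(X',I)$ has density $p(x)q_i(x)$. Let $(X,I^*)$ instead have conditional density $f(x)q_i(x)$. Put $Y=X+H_{I^*}Z$, and choose $J^*=j$ with probability $q_j(Y)$.

The laws of $(\text{data},X',I)$ and $(\text{data},X,I^*)$ are at total variation distance $E\|p-f\|_1/2\to0$. In particular, $H_{I^*}\to0$.

We use standard facts about the Hardy–Littlewood maximal function $Mu$ (Stein, 1970, Chapters I and III). The operator $M$ is of weak type $(1,1)$ and bounded on $L_\gamma$ for $\gamma>1$. Let $\Psi(x)=(1+|x|)^{-d-1}$, which dominates every Schwartz function up to a constant, and put

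$$\omega_u(x,h)=\int\Psi_h(y-x)\,|u(y)-u(x)|\,dy.$$

For $u\in L_\gamma$, $1\le\gamma\le\infty$, and almost all $x$, both $\Psi_h*|u|(x)$ and $\omega_u(x,h)$ are at most $CMu(x)$, and $\omega_u(x,h)\to0$ as $h\downarrow0$. Consequently

$$\omega_u(X,H_{I^*})\to0,\qquad Mg_n(X)\to0,\tag{8}$$

for every such $u$, and for all data-dependent $g_n$ with $E\|g_n\|_1\to0$.

Suppose that $(u,\theta)$ belongs to $L_2\times L_2$ or to $L_1\times L_\infty$, and that $u=0$ wherever $f=0$. Then $|u|M\theta$ is integrable, so (8) and dominated convergence give

$$E\sum_i\int|u|\,q_i\,\omega_\theta(\cdot,H_i)=E\,\frac{|u(X)|\,\omega_\theta(X,H_{I^*})}{f(X)}\to0.\tag{9}$$

**LEMMA 3.** *The total variation distance between the laws of $(\mathrm{data},X',I,J)$ and $(\mathrm{data},X,I^*,J^*)$ tends to 0.*

**PROOF OF LEMMA 3.** Write $x=X'$, $h=H_I$, and

$$a_j=\frac{G_h(X_I-X_j)}n,\qquad b_j=G_h*(pq_j)(x)=\frac{G_{\sqrt{h^2+r^2}}(x-X_j)}n,\qquad\pi_j=G_h*q_j(x).$$

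The conditional law of $J$ is $(a_j/\sum_la_l)$. That of $J^*$, given $X=x$ and $I^*=I$, is $(\pi_j)$. It suffices to compare these two laws.

Put $\eta=r(1+|Z'|)/h$, which tends to 0. When $\eta\le1$, differentiating the normal density in location and scale gives

$$|a_j-b_j|\le C\eta\,G_{\sqrt{4h^2+r^2}}(x-X_j)/n.$$

Hence $\sum_j|a_j-b_j|\le C\eta\,G_{2h}*p(x)$. Also, $\sum_j|b_j-f(x)\pi_j|\le\int G_h(x-y)|p(y)-f(x)|\,dy$. So, when $\eta\le1$,

$$\sum_j|a_j-f(x)\pi_j|\le C\{\eta Mf(x)+M(p-f)(x)+\omega_f(x,h)\}.$$

The right side tends to 0 by (8), because $(\text{data},X',I)$ and $(\text{data},X,I^*)$ are close in total variation. Finally,

$$\sum_j\Big|\frac{a_j}{\sum_la_l}-\pi_j\Big|\le\frac2{f(x)}\sum_j|a_j-f(x)\pi_j|,$$

and $f(X')$ converges in law to $f(X)>0$. ∎

We next pass from $L_1$ to $L_2$. Put $w=\sqrt f$ and

$$T_Ku=\sum_iK_{H_i}*(q_iu).$$

Clearly $\|T_Ku\|_1\le\|K\|_1\|u\|_1$. If $K$ is a Schwartz function, then $|\int v\,T_Ku|\le C\int|u|\,Mv$ for all $v$. By duality,

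$$\|T_Ku\|_\gamma\le C\|u\|_\gamma,\qquad\gamma=2,4,\tag{10}$$

with the same $C$ for all the dilates $K_c$.

**LEMMA 4.** *For a Schwartz kernel $K$, $\|f_n-f\|_1\to0$ if and only if $\|T_Kw-w\|_2\to0$.*

**PROOF OF LEMMA 4.** Since $T_Kp=n^{-1}\sum_iK_{H_i}*G_r(\cdot-X_i)$, we have

$$E\|f_n-T_Kf\|_1\le E\|K-K*G_{r/H_I}\|_1+\|K\|_1E\|p-f\|_1\to0.$$

So $f_n$ may be replaced by $T_Kf$. For $(u,\theta)$ as in (9),

$$E\|T_K(\theta u)-\theta\,T_Ku\|_1\le C\,E\sum_i\int|u|\,q_i\,\omega_\theta(\cdot,H_i)\to0.\tag{11}$$

Take $u=\theta=w$. Since $\|w(T_Kw-w)\|_1\le\|T_Kw-w\|_2$, the "if" part follows.

Conversely, suppose that $\|T_Kf-f\|_1\to0$. In (11) take $u=f$ and $\theta=w^{-1}1_{\{1/m\le w\le m\}}$. For $\tilde w=\theta f$ we obtain $\|T_K\tilde w-\tilde w\|_1\to0$. By (10), $\|T_K\tilde w-\tilde w\|_4$ is bounded, so Hölder's inequality gives $\|T_K\tilde w-\tilde w\|_2\to0$. As $m\to\infty$, $\tilde w\to w$ in $L_2$, and (10) completes the proof. ∎

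Let $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$, and let $d\xi$ denote Lebesgue measure divided by $(2\pi)^d$. Define

$$m_i=q_iw,\qquad w^t=\sum_{i:H_i>t}m_i,\qquad F(c,\xi)=\sum_{i:H_i|\xi|>c}\hat m_i(\xi).$$

Our square function is

$$\mathcal E_n=\int_0^\infty\!\!\int t|\xi|^2e^{-t^2|\xi|^2/2}\,|\widehat{w^t}(\xi)|^2\,d\xi\,dt=\int_0^\infty\!\!\int ce^{-c^2/2}\,|F(c,\xi)|^2\,d\xi\,dc.\tag{12}$$

The two expressions agree by the substitution $c=t|\xi|$. They are finite because $w^t$ takes finitely many values in $L_2$.

**LEMMA 5.** $E|\Delta_n-\mathcal E_n|\to0$.

**PROOF OF LEMMA 5.** For a data-dependent array $\sigma$ with $|\sigma_{ij}|\le1$,

$$E(\sigma_{I^*J^*}\mid\text{data})=\sum_{i,j}\sigma_{ij}\iint w(x)^2q_i(x)\,G_{H_i}(y-x)\,q_j(y)\,dy\,dx.$$

Replacing $w(x)^2$ by $w(x)w(y)$ changes this by at most $C\sum_i\int wq_i\,\omega_w(\cdot,H_i)$. By (9) and Lemma 3,

$$E\,\big|E(\sigma_{IJ}\mid\text{data})-B(\sigma)\big|\to0,\qquad B(\sigma)=\sum_{i,j}\sigma_{ij}\langle m_i,G_{H_i}*m_j\rangle,\tag{13}$$

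where $\langle\cdot,\cdot\rangle$ is the inner product of $L_2$. If $\sigma$ is antisymmetric, then, $G$ being even,

$$B(\sigma)=\sum_{H_i>H_j}\sigma_{ij}\,\langle m_i,(G_{H_i}-G_{H_j})*m_j\rangle.\tag{14}$$

Take $\sigma_{ij}=\operatorname{sgn}(H_i-H_j)$, for which $E(\sigma_{IJ}\mid\text{data})=\Delta_n$. Writing $G_{H_i}-G_{H_j}=\int_{H_j}^{H_i}\partial_tG_t\,dt$, we find

$$B(\sigma)=\int_0^\infty\langle w^t,\partial_tG_t*(w-w^t)\rangle\,dt.$$

The Fourier transform of $-\partial_tG_t$ is $t|\xi|^2e^{-t^2|\xi|^2/2}$. Plancherel's theorem therefore gives

$$B(\sigma)=\mathcal E_n+\sum_i\langle m_i,G_{H_i}*w-w\rangle.$$

The last sum tends to 0 in the mean by (9). ∎

The link between $\mathcal E_n$ and the error is the following identity. For a Schwartz kernel $K$ and $\xi\ne0$,

$$\widehat{T_Kw}(\xi)-\hat w(\xi)=\sum_i(\hat K(H_i\xi)-1)\,\hat m_i(\xi)=\int_0^\infty\partial_c\big[\hat K(c\xi/|\xi|)\big]\,F(c,\xi)\,dc.\tag{15}$$

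**LEMMA 6.** *If $\mathcal E_n\to0$, then* (A) *holds.*

**PROOF OF LEMMA 6.** Suppose first that $\hat K$ is smooth, compactly supported and equal to 1 near the origin. The derivative in (15) is then bounded, and it vanishes for $c$ outside a compact subset of $(0,\infty)$ that does not depend on $\xi$. The Cauchy–Schwarz inequality gives

$$\|T_Kw-w\|_2^2\le C\mathcal E_n,$$

and Lemma 4 applies.

Such kernels are dense among all kernels. Indeed, if $K^0$ is one of them and $K$ is any Schwartz kernel, then $K*K^0_s+K^0_t-K*K^0_t$ is one of them, and it tends to $K$ in $L_1$ as $s\downarrow0$ and $t\to\infty$. Since the error is 1-Lipschitz in $K$, (A) follows. ∎

**LEMMA 7.** (B) *implies $\mathcal E_n\to0$.*

**PROOF OF LEMMA 7.** The $G_c$ span a dense subspace of the radial integrable functions, by the Hahn–Banach theorem and the uniqueness of Laplace transforms. The functions $K\in L_1$ for which $\|f_n-f\int K\|_1\to0$ form a closed subspace. So (B) implies consistency for all radial kernels.

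Fix $\varepsilon>0$. Let $\beta$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[e^\varepsilon,\infty)$. Define the radial kernel $K$ by $\hat K(\xi)=\beta(|\xi|)$. By (15), the Fourier transform of $w-T_{K_{1/c}}w$ is

$$\bar F(c,\xi)=\int_1^{e^\varepsilon}F(cs,\xi)\,(-\beta'(s))\,ds,$$

which is an average, since $-\beta'$ is a probability density.

Let $\|\cdot\|_*$ be the weighted $L_2$ norm in $(c,\xi)$ for which (12) reads $\mathcal E_n=\|F\|_*^2$. We have $ye^{-y/2}\le1$ for $y\ge0$, and $0\le w^t-w^{st}\le w$ for $s\ge1$. Hence

$$\|F(c,\xi)-F(cs,\xi)\|_*^2\le\int_0^\infty\|w^t-w^{st}\|_2^2\,\frac{dt}t\le\sum_i\langle w,m_i\rangle\int_{H_i/s}^{H_i}\frac{dt}t=\log s.$$

By Minkowski's inequality, $\|F-\bar F\|_*\le\sqrt\varepsilon$. Therefore

$$E\mathcal E_n\le2\varepsilon+2\int_0^\infty ce^{-c^2/2}\,E\|T_{K_{1/c}}w-w\|_2^2\,dc.$$

The norm in the integral is bounded uniformly by (10), and it tends to 0 for each $c$ by Lemma 4. Thus $\limsup E\mathcal E_n\le2\varepsilon$. ∎

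Obviously (A) implies (B). Lemmas 2, 7 and 5 show that (B) implies (C), and Lemmas 5 and 6 show that (C) implies (A). By Lemma 1, Theorem 1 is proved.

Since $\mathcal E_n\ge0$, Lemma 5 also shows that, when $\Gamma_n\to0$, the conditions $\Delta_n\to0$ and $E\Delta_n\to0$ are equivalent. This justifies the Remark.

## 3. Proof of the Corollary and of Examples 1 and 2

We keep the notation of Section 2. The Corollary and Lemmas 8 and 9 are proved under (6) alone.

**PROOF OF THE COROLLARY.** For $0<\varepsilon\le1$, let $\sigma^\varepsilon_{ij}$ be $\varepsilon^{-1}\log(H_i/H_j)$ truncated to $[-1,1]$. By hypothesis, $E\sigma^\varepsilon_{IJ}\to0$.

The array $\sigma_{ij}=\operatorname{sgn}(H_i-H_j)-\sigma_{ij}^\varepsilon$ is antisymmetric and bounded by 1. It vanishes unless $|\log(H_i/H_j)|<\varepsilon$, and in that case $|G_{H_i}-G_{H_j}|\le C\varepsilon\Psi_{H_i}$. By (14),

$$|B(\sigma)|\le C\varepsilon\langle w,Mw\rangle\le C\varepsilon.$$

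Now (13) gives $\limsup|E\Delta_n|\le C\varepsilon$. Hence $E\Delta_n\to0$, and Lemmas 5 and 6 finish the proof. ∎

**LEMMA 8.** *Assume $\Gamma_n\to0$. Let the data-dependent functions $u_n$ and the fixed function $u$ be uniformly bounded. If $u_n(X)-u(X)\to0$, then $u_n(Y)-u(X)\to0$.*

*Moreover, $X_J-X_I\to0$, and $P(J\in A_n)\to0$ for all data-dependent index sets $A_n$ with $P(I\in A_n)\to0$.*

**PROOF OF LEMMA 8.** Put $g=|u_n-u|$ and $h=H_{I^*}$, so that $E\|fg\|_1\to0$. Given the data, $X$ and $I^*$, the mean of $|u_n(Y)-u(X)|$ is at most

$$G_h*g(X)+C\omega_u(X,h)\le C\,\frac{M(fg)(X)+\omega_f(X,h)}{f(X)}+C\omega_u(X,h).$$

This tends to 0 by (8).

Apply this with $u=0$ and $u_n(y)=\sum_jq_j(y)\min(1,|X_j-y|)$. The hypothesis holds because $X_I-X'\to0$, and hence $X_{I^*}-X\to0$. The conclusion is $X_{J^*}-Y\to0$. Since $Y-X\to0$, Lemma 3 gives $X_J-X_I\to0$. For the last claim take $u=0$ and $u_n=\sum_{j\in A_n}q_j$. ∎

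In Example 1, $X_I$ has density $f$, so (4) gives $\Gamma_n\to0$. By Lemma 8, $H_J/h_n(X_J)\to1$ and $X_J-X_I\to0$. The last part of (4) then gives $h_n(X_J)/h_n(X_I)\to1$. Thus $H_J/H_I\to1$, and the Corollary applies.

**LEMMA 9.** *Let $H_i=aW_i$, where $a=a_n>0$ may depend on the data, $a\to0$ and $na^d\to\infty$. Let $r$ be nonrandom, with $r/a\to0$ and $E\|p-f\|_1\to0$. Suppose that there are probability laws $Q_x$ on $(0,\infty)$, measurable in $x$, such that*

$$\Big\|\frac1n\sum_i\varphi(W_i)\,G_r(\cdot-X_i)-f\,Q\varphi\Big\|_1\to0,\qquad Q\varphi(x)=\int\varphi\,dQ_x,\tag{16}$$

*for all continuous $\varphi$ with compact support in $(0,\infty)$. Then* (A) *holds in probability.*

*Condition (16) is satisfied if $W_I-v(X')\to0$ for some Borel function $v:R^d\to(0,\infty)$.*

**PROOF OF LEMMA 9.** Integrating (16) shows that $W_I$ converges in law in $(0,\infty)$. So $\Gamma_n\to0$, and $r$ is admissible.

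Put $u_n^\varphi=\sum_i\varphi(W_i)q_i$. The first function in (16) is $pu_n^\varphi$, and therefore $u_n^\varphi(X)-Q\varphi(X)\to0$. For two such test functions $\varphi$ and $\psi$, Lemma 8 gives

$$E\,\varphi(W_{I^*})\psi(W_{J^*})=E\,\varphi(W_{I^*})u_n^\psi(Y)=E\,u_n^\varphi(X)Q\psi(X)+o(1)\to E\,Q\varphi(X)Q\psi(X).$$

By Lemma 3, $(W_I,W_J)$ converges in law to an exchangeable pair in $(0,\infty)^2$. The Corollary applies.

For the last statement, let $Q_x$ be the point mass at $v(x)$. The norm in (16) then has mean at most $E|\varphi(W_I)-\varphi(v(X'))|+\|\varphi\|_\infty E\|p-f\|_1$. ∎

In Example 2, $W_I$ converges in law in $(0,\infty)$. Hence $\Gamma_n\to0$ is equivalent to the stated conditions on $a_n$, which are therefore necessary. For sufficiency, note that

$$E|\arctan v(X')-\arctan v(X_I)|\le C\,E\,\omega_{\arctan v}(X_I,r)\to0,$$

and apply Lemma 9. For the square root law, take $v=f^{-1/2}$ on $\{f>0\}$. Given $X_I=x$, a Lebesgue point of $f$, the variable $\tilde f_n(X_I)$ has mean tending to $f(x)$ and variance $O(1/(nb_n^d))$.

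## 4. Proof of Theorem 2

Let $D_k(x)$ be the distance from $x$ to the $(k+1)$st nearest sample point. This function is 1-Lipschitz, and $H_i=\alpha D_k(X_i)$.

Fix a countable family $\Phi$ of continuous functions $\varphi:(0,\infty)\to[0,1]$ with compact support, whose span is uniformly dense among all continuous functions with compact support. Set $\varphi(0)=0$. For fixed $k$, let $\tau_n(L;k,\varphi)$ be the norm in (16) with the following choices:

- $r=(L/n)^{1/d}$ and $W_i=n^{1/d}D_k(X_i)$;
- $Q_x$ is the law of $(\zeta_k/(v_df(x)))^{1/d}$ when $f(x)>0$, where $\zeta_k$ is gamma with shape $k$.

**LEMMA 10.** *For an i.i.d. sample, fixed $k$ and $\varphi\in\Phi$,*

$$\lim_{L\to\infty}\limsup_nE\tau_n(L;k,\varphi)=0.\tag{17}$$

*For $n\ge k+2$, $\tau_n(L;k,\varphi)$ satisfies (7) with $b$ depending only on $k$ and $d$.*

**PROOF OF LEMMA 10.** Let $g=n^{-1}\sum_i\varphi(W_i)G_r(\cdot-X_i)$. We use the cone argument of Stone (1977), which was combined with (7) in a similar way by Devroye, Györfi, Krzyżak and Lugosi (1994).

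Cover $R^d$ by $N_d$ cones with apex $y$ and angular diameter at most $\pi/3$. Suppose that $X_i$ is not among the $k$ points of its cone that are closest to $y$. Then $k$ other points lie within $|X_i-y|$ of $X_i$, so inserting a point at $y$ does not change $D_k(X_i)$. It follows that replacing $X_j$ by $X_j'$ changes at most $2kN_d+1$ terms of $g$. This proves the second assertion.

Let $\varphi$ vanish on $[R,\infty)$. The $i$th term can change only if $X_i$ lies within $Rn^{-1/d}\le Rr$ of $X_j$ or $X'_j$. Since $G_r(x+z)\le CG_{2r}(x)$ for $|z|\le Rr$, the value $g(x)$ changes by at most

$$(C/n)\{G_{2r}(x-X_j)+G_{2r}(x-X_j')\}.$$

The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) bounds a variance by half the sum of the mean squares of such changes, with $X_j'$ an independent copy of $X_j$. Thus $\operatorname{Var}g(x)\le C\,G_{2r}*f(x)/L$. Since $g\ge0$ and $Eg\le G_r*f$,

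$$E|g-Eg|=2E(Eg-g)_+\le2\min\big(G_r*f,\;(C\,G_{2r}*f/L)^{1/2}\big).$$

Hence $\limsup_nE\|g-Eg\|_1\le2\int\min(f,(Cf/L)^{1/2})$, which tends to 0 as $L\to\infty$.

Finally, $Eg=G_r*(f\varphi_n)$, where $\varphi_n(y)=E(\varphi(W_1)\mid X_1=y)$. At a Lebesgue point $y$ with $f(y)>0$, the number of other observations in $S(y,tn^{-1/d})$ is asymptotically Poisson with mean $v_dt^df(y)$. Therefore $\varphi_n(y)\to Q\varphi(y)$, and $Eg\to fQ\varphi$ in $L_1$. ∎

**LEMMA 11.** *Consider a sequence of nonrandom configurations of distinct points that satisfies (6), and satisfies (17) for all $k$ and all $\varphi\in\Phi$. Let $\alpha=\alpha_n$ and $k=k_n\le\rho n$ be such that $\alpha^dk\to\infty$ and $\alpha^dk/n\to0$. Then $e_n(\alpha,k)\to0$ for every kernel.*

**PROOF OF LEMMA 11.** By passing to subsequences, we need only treat three cases.

*Case 1: $k$ is constant.* Put $a=\alpha n^{-1/d}$, so that $a\to0$ and $na^d\to\infty$. Let $L_n\to\infty$ so slowly that $L_n/\alpha^d\to0$, $\tau_n(L_n)\to0$, and $\tau_n(L_n;k,\varphi)\to0$ for all $\varphi\in\Phi$. Then Lemma 9 applies with $r=(L_n/n)^{1/d}$.

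*Case 2: $k\to\infty$ and $k/n\to0$.* Put $s=(k/(nv_d))^{1/d}$ and $a=\alpha s$. Again $a\to0$ and $na^d\to\infty$. By (6), we can choose $r=o(\min(s,a))$ with $\|p-f\|_1\to0$. Let $U$ be the uniform density on $S(0,1)$. For each $c>0$,

$$\|U_{cs}*\mu_n-f\|_1\le\|U-U*G_{r/(cs)}\|_1+\|p-f\|_1+\|U_{cs}*f-f\|_1\to0.$$

Now $D_k(x)\le cs$ if and only if $c^d\,U_{cs}*\mu_n(x)\ge(k+1)/k$. Therefore $D_k/s\to f^{-1/d}$ in $\mu$-measure.

The point $X'$ has density $p$, and $|D_k(X_I)-D_k(X')|\le r|Z'|$. Hence $D_k(X_I)/s-v(X')\to0$ in probability, where $v=f^{-1/d}$ on $\{f>0\}$ and $v=1$ elsewhere. Lemma 9 applies.

*Case 3: $k/n$ tends to a limit in $(0,\rho]$.* Here $\alpha\to0$ and $n\alpha^d\to\infty$. By (6), $\mu_n$ converges weakly to the atomless law $\mu$. Since $\rho<1$, there are $\eta,R>0$ such that, for large $n$,

$$\eta\le D_k(x)\le|x|+R\quad\text{for all }x.$$

Thus $\Gamma_n\to0$. Also $|H_J/H_I-1|\le|X_J-X_I|/\eta$, which tends to 0 by Lemma 8. The Corollary applies. ∎

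To prove Theorem 2, list the countably many statistics $\tau_n(L)$ and $\tau_n(L;k,\varphi)$ as $\tau_n^{(1)},\tau_n^{(2)},\dots$. Let $A_{n,m}$ be the event that the observations are distinct and that $\tau_n^{(l)}\le E\tau_n^{(l)}+1/m$ for all $l\le m$. By (7) and Lemma 10, there is $c_m>0$ with $P(A_{n,m}^c)\le me^{-c_mn}$ for large $n$.

We claim that for some $m$ and all large $n$, the event $A_{n,m}$ implies $e_n(\alpha,k)\le\varepsilon$ for all $(\alpha,k)$ with $k\le\rho n$ and $m\le\alpha^dk\le n/m$. If not, we can choose $n_1<n_2<\cdots$, and for each $m$ a configuration in $A_{n_m,m}$ and a pair $(\alpha,k)$ in this range with error larger than $\varepsilon$. These configurations satisfy (6) and (17), which contradicts Lemma 11.

Any positive $\delta<\min(1/m,c_m)$ now gives Theorem 2. ∎

## 5. Proof of Theorem 3

By Theorem 2, (5) implies exponential convergence for all $f$. We show that if any part of (5) fails, then $Ee_n\not\to0$ for some $f$. This suffices, because $e_n\le2$. In each step, $n$ runs through a subsequence.

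*Step 1: $\alpha^dk$ is bounded.* Let $f$ be uniform on $[0,1]^d$, and let $x\in[1/4,3/4]^d$. Put $t=\sqrt d\,(4k/n)^{1/d}$, so that $\mu(S(x,t))\ge\min(1,4k/n)$. By Chebyshev's inequality, $S(x,t)$ contains at least $k+1$ observations with probability at least $5/9$.

For a fixed integer $m$, let $A_x$ be the event that this happens and that $S(x,n^{-1/d})$ contains at least $m$ observations. Both events are decreasing in the independent variables $|X_i-x|$, and such events are nonnegatively correlated (Harris, 1960). Hence $P(A_x)\ge\kappa_m>0$ for large $n$, uniformly in $x$.

On $A_x$, every $X_i\in S(x,n^{-1/d})$ has $H_i\le\alpha(t+n^{-1/d})\le Cn^{-1/d}$. So there is a constant $R$, not depending on $m$, such that $f_n$ gives mass at least $m/(2n)$ to $S(x,Rn^{-1/d})$. The $\mu$-mass of this ball is at most $v_dR^d/n$. If $m\ge2v_dR^d+2$, the integral of $|f_n-f|$ over the ball is thus at least $1/n$ on $A_x$. Taking expectations and integrating over $x$ gives

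$$v_dR^d\,Ee_n\ge2^{-d}\kappa_m.$$

*Step 2: $\alpha^dk/n\ge b>0$.* Let $f=2$ on the set of $x\in[0,1)^d$ for which $\lfloor2Nx_1\rfloor$ is even, and $f=0$ elsewhere. Let $y=(1/(2N),0,\dots,0)$, so that $\|f(\cdot+y)-f\|_1=2$.

By Markov's inequality, $P(D_k(X_1)\le t)\le2v_dt^dn/k$. Hence $H_1\ge\eta=(b/(8v_d))^{1/d}$ with probability at least $3/4$, whatever $N$ is. For $N$ large enough,

$$E\|f_n(\cdot+y)-f_n\|_1\le\tfrac12+\sup_{|z|\le1/(2N\eta)}\|K(\cdot+z)-K\|_1\le1.$$

The triangle inequality gives $Ee_n\ge1/2$.

*Step 3: $k/n\to1$.* Choose $n_1<n_2<\cdots$ with $1-k_{n_j}/n_j\le4^{-j}$, which forces $n_j\ge4^j$. Let $f=\sum_{j\ge1}2^{-j}g_j$, where $g_j$ is a density that vanishes on the ball $S_j=S(0,j+j/\alpha_{n_j})$.

At sample size $n_j$, the number of observations outside $S_j$ is stochastically at least binomial $(n_j,2^{-j})$. With probability tending to 1, it exceeds $n_j4^{-j}\ge n_j-k_{n_j}$. In that event $S_j$ holds fewer than $k_{n_j}$ observations, so $H_i\ge j$ whenever $|X_i|\le j$.

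Thus $H_I\to\infty$ in probability. The mass that $f_n$ gives to any fixed ball then tends to 0 in probability, and $Ee_n\to2$. ∎
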